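# Time Scales Determine the Minimax Regret of Deferral over Finite Dictionaries of Switching Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that defers to experts on a time series sees only the forecast it consults, so each decision also determines what it will know later. We study regret against the best router that knows the data law and plans its own consultations. The law is one of finitely many known switching state-space models, with contractive Gaussian states, arbitrary emissions, and arbitrary regime matrices. Suppose the relaxation times of these matrices cluster at $1=\tau_0<\dots<\tau_s$, and put $\tau_{s+1}=\infty$. Without an archive, the minimax regret over $T$ rounds is $T\Delta$, where
$$\Delta=\min_{0\le j\le s}\max\{(\tau_j/\tau_{j+1})^{1/3},(\tau_j/T)^{1/2}\},$$
up to factors polynomial in $\log T$ and the total number of regimes. With $s$ slow scales, the worst-case exponent is therefore exactly $(3s+1)/(3s+2)$. For stationary models, a full-feedback archive of $N$ dates improves the bound to $T\min\{\Delta,\sqrt{\Delta T/N}\}$. This is tight when some scale lies a logarithmic factor below $T$ and $N$ is polynomial in $T$. The lower bounds use finite-valued emissions and polynomially many regimes in $s+1$. The routers are not claimed to be computationally efficient.

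## 1 Introduction

In learning-to-defer (L2D), a system chooses between its own prediction and a paid prediction from an expert (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2026) study this choice on non-stationary time series. They fit a finite dictionary of switching state-space models to an archive of expert forecasts and then route greedily. Under accuracy and information conditions, their regret is $O(\sqrt T)$ and does not count changes of the best expert.

Their oracle holds only what the router has observed, so it does not charge for information the router failed to collect. Suppose the internal forecast costs $1$, while a fixed hidden fair bit makes the expert cost $0$ or $3$. The greedy router never consults and has zero regret against that oracle. A router that tries the expert once, and keeps it if it is good, saves $T/2-1$ in expectation.

The natural benchmark is therefore the best router for the true model. Existing analyses of this benchmark assume that a lost belief can be recovered at bounded cost, for instance because every regime transition has probability bounded below. Their constants degenerate when regimes persist for long periods, which is the case that motivates switching models.

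We determine the regret with no condition on the regime matrix. It is governed by the *gaps between relaxation times*. Recovering a near-optimal way of routing requires a window long enough for the fast regime dynamics to mix many times, and short enough for the slow dynamics to stay still. The best such window fixes the rate.

**Contributions.** Throughout, the truth belongs to a known finite dictionary whose continuous states are contractive. Rates omit factors polynomial in $\log T$ and the number of regimes.

**i) A guarantee for every regime matrix.** A restart rule has regret $T\Delta$. It needs no mixing, observability, or separation condition, and the bound does not depend on the number of experts (Theorem 1).

**ii) A matching lower bound for every set of scales.** Two candidates with finite-valued emissions, differing only in their initial law, force regret $T\Delta$ when there is no archive (Theorem 2). The worst-case exponents for $s=0,1,2,3$ slow scales are $\frac12,\frac45,\frac78,\frac{10}{11}$ (Corollary 5).

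**iii) The value of the archive.** For stationary candidates and $N\ge T/\Delta$, committing to one candidate drawn from the archive posterior has regret $T\sqrt{\Delta T/N}$ (Theorem 3). If some scale lies a logarithmic factor below $T$ and $N$ is polynomial in $T$, this is optimal, and shorter archives do not improve the minimax rate (Theorem 4).

## 2 Related Work

**Learning-to-defer.** We keep the protocol and the finite dictionary of Montreuil et al. (2026), and assume an exact candidate as in their live-feedback rate. We drop their cost-contrast and separation conditions and use a stronger oracle. Our lower bounds concern this stronger oracle and do not contradict their results.

**Hidden regimes and partial feedback.** Zhou et al. (2021) prove $\widetilde O(T^{2/3})$ regret against the optimal policy in regime-switching bandits. They require an invertible, entrywise positive transition matrix and a full-rank reward matrix. Entrywise positivity also bounds the value of the initial belief in Xiong et al. (2022) and Russo et al. (2025). The restless-bandit bounds of Ortner et al. (2014) depend on mixing times, Li and Stoltz (2026) assume filter forgetting, and piecewise-stationary bounds count changes (Besson et al., 2022). These works estimate continuous parameters, which we do not. Our question is what remains when their dynamical assumptions are removed.

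**Stateful comparators.** The closest work in technique is Feige et al. (2014). They compete with finite-state policies under adversarial rewards by guessing a policy's state and restarting, and show that the regret is $T$ divided by a polylogarithmic factor. Their lower bound lets feedback signal the next action and uses the multi-scale noise of Dekel et al. (2014). We borrow the guessing and signaling devices and the idea of hiding a gap in noise at several scales. In our setting the optimal policy can have unbounded memory and the environment is Markov, which leads to polynomial rates that can be determined exactly.

**Tools.** We use the lemma of Pliss (1972), the matrix-forest theorem (Chaiken, 1982; Chebotarev and Agaev, 2002), and the intertwining coupling of Diaconis and Fill (1990). The archive bound combines the past–future information argument of Sharan et al. (2018) with a posterior-sampling comparison in the style of Russo and Van Roy (2016).

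## 3 Background

### 3.1 Learning-to-Defer

At round $t$, the router sees a context and a set of available experts. It issues either an internal forecast of its choice or the forecast $h_{t,k}$ of one available expert. It then observes the target $y_t$ and pays the squared error, plus the fee $\beta_k$ if it consulted expert $k$. Unconsulted forecasts stay hidden. Targets and forecasts lie in $[-B,B]$, so every cost lies in $[0,C_*]$ with $C_*=4B^2+\max_k\beta_k$.

The *outcome* $\omega_t$ consists of the context, the availability set, the target, and the available forecasts. Actions do not affect outcomes.

### 3.2 Switching State-Space Models

The hidden state is $S_t=(z_t,\mathbf s_t)$. The regime $z_t$ is a finite Markov chain. The continuous state $\mathbf s_t\in\mathbb R^D$, with $D\ge0$, follows
$$\mathbf s_t=A_{z_t}\mathbf s_{t-1}+\mathcal N(0,Q_{z_t}),\qquad \|A_z\|_{\rm op}\le\rho<1,\qquad q^{-1}I\preceq Q_z\preceq qI .$$
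Its initial value satisfies $\mathbb E\exp(|\mathbf s|^2/q_0)\le2$. Given the hidden path, the outcomes are independent, and the law of $\omega_t$ is an arbitrary function of $S_t$.

This covers the shared and private states and the bounded link of Montreuil et al. (2026), under their fitting constraints, provided that contexts and availability are emitted by the hidden state. It does not cover arbitrary external context sequences or their lagged-target reference.

We write $C$ for constants that depend only on $(D,\rho,q,q_0)$, and $c$ for positive absolute constants. Throughout, $T\ge3$.

## 4 Time Scales, Routing, and Regret

### 4.1 Historical Supervision and the Planning Oracle

A *dictionary* is a list of $L$ fully specified candidate models, one of which generates the data. The router knows the dictionary and $T$. Before deployment it receives the archive $\omega_{-N+1},\dots,\omega_0$.

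Let $J(\phi)$ be the total deployment cost of a router $\phi$. The regret of $\pi$ is
$$\operatorname{Reg}_T(\pi)=\max_{\vartheta\le L}\Big\{\mathbb E_\vartheta J(\pi)-\inf_\phi\mathbb E_\vartheta J(\phi)\Big\}.$$
The infimum ranges over all randomized, history-dependent routers. The oracle thus knows the true candidate, sees the same archive, and follows its own feedback history.

We merge the candidates into one model with $M$ regimes in total and a block-diagonal regime matrix $\Pi$. The candidates are then different initial laws of this model.

### 4.2 Time Scales

The *relaxation times* of $\Pi$ are the numbers $1/|g|$, where $g$ ranges over the nonzero eigenvalues of $I-\Pi$. Let $\mathcal T=\{1=\tau_0<\dots<\tau_s\}$. We say that the dictionary *has scales* $\mathcal T$ if every relaxation time is within a factor of two of some element of $\mathcal T$. Every dictionary, including reducible and periodic ones, has such a set with $s\le M-1$. With $\tau_{s+1}=\infty$, define
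$$\Delta=\min_{0\le j\le s}\max\Big\{\Big(\frac{\tau_j}{\tau_{j+1}}\Big)^{1/3},\Big(\frac{\tau_j}{T}\Big)^{1/2}\Big\}\in[T^{-1/2},1].\tag{1}$$

### 4.3 Routing by Budgeted Restarts

Normalize costs to $[0,1]$. Suppose the oracle's average cost is $\delta$ below a budget $\lambda$. Then a fraction of order $\delta$ of its rounds are starting points from which its running average *never* exceeds $\lambda$. Our router tries to land on such a starting point by guessing the regime. It abandons the attempt as soon as the budget is exceeded, so a wrong guess loses at most one unit against the budget. Between attempts it waits for the fast dynamics to mix.

**Algorithm 1: Budgeted restarts.** Appendix B specifies the periods, the random waits, the budgets $\lambda(z)$, the plans $\phi_{z,y}$, and the integers $b,n$. In each period:

1. Idle for one wait, issuing the internal forecast $0$.
2. For each regime $z$, in increasing order of $\lambda(z)$, make $n$ attempts as follows.
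   - Idle for two waits and $b$ further rounds.
   - Draw a regime $y$ uniformly and start the plan $\phi_{z,y}$.
   - Stop the plan when its total cost exceeds $\lambda(z)$ times its duration.
3. Idle if all attempts are used up. The end of the period interrupts any step.

This scheme explains (1). Success takes about $1/\delta$ attempts with waits of about $\tau_j$ rounds, so a period must last $\tau_j/\delta^2$ rounds to absorb their cost. The period must fit within $T$. It must also contain a slow change with probability at most $\delta$, which requires $\tau_j/\delta^2\le\delta\tau_{j+1}$.

### 4.4 Information and Regret

**Learning from live feedback.** The first result holds even against the best of several routers chosen in hindsight. We need this form later for the archive.

**Theorem 1 (Live feedback).** *Let the dictionary have $M$ regimes and scales $\mathcal T$, and let $\pi$ be Algorithm 1. Under every candidate, and for any routers $\phi_1,\dots,\phi_k$, which may be told the hidden state at the start of deployment,*
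$$\mathbb E\Big[J(\pi)-\min_{i\le k}J(\phi_i)\Big]\le C\,C_*\,k\,M^3(\log T)^{D+2}\,T\Delta .$$
*In particular, the case $k=1$ bounds $\operatorname{Reg}_T(\pi)$.*

For the lower bounds, put $\bar m=\min\{s+1,\log_2T\}$.

**Theorem 2 (Matching lower bound).** *Let $N=0$. For every $\mathcal T$ and $T$ there is a two-candidate dictionary with scales $\mathcal T$, $O(\bar m^9)$ regimes, $D=0$, finite-valued emissions, $B=4$, and zero fees, on which every router satisfies*
$$\operatorname{Reg}_T\ge c\,\bar m^{-7}\,T\Delta .$$
*The candidates differ only in their initial law, and the bound also holds for the average of their two regrets.*

Consequently, $T\Delta$ is also the worst-case cost of discarding the filter state in a completely known model.

**Using the archive.** Stationarity makes the archive representative of deployment. It still permits regimes that last as long as the horizon.

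**Theorem 3 (Historical evidence).** *Suppose also that every candidate is stationary. Then some router satisfies*
$$\operatorname{Reg}_T\le C\,C_*\,M^4(\log T)^{D+2}\,T\min\big\{\Delta,\sqrt{\Delta T/N}\big\}.$$
*For $N\ge T/\Delta$, it suffices to draw one candidate from the archive posterior under a uniform prior and run a near-optimal router for that candidate.*

**Theorem 4 (Limits of historical evidence).** *There is an absolute constant $C_1$ with the following property. Suppose $\mathcal T$ contains a scale $\tau$ with $2\le\tau\le T/(C_1\log(N+T))$. Then there is a dictionary of two stationary candidates with scales $\mathcal T$, $O(\bar m^9)$ regimes, $D=0$, finite-valued emissions, $B=4$, and zero fees, on which every router satisfies*
$$\operatorname{Reg}_T\ge c\,\bar m^{-12}\,T\min\big\{\Delta,\sqrt{\Delta\tau/(N+T)}\big\}.$$

In the next statement, the minimax regret of a class is the supremum of $\inf_\pi\operatorname{Reg}_T(\pi)$ over its dictionaries, and $\widetilde\Theta$ hides powers of $\log T$.

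**Corollary 5 (Rates).** *Fix $s$, the constants of Section 3.2, $B=4$, bounded fees, and a bound on $M$ that is a large enough multiple of $(s+1)^9$.*

*(i) With $N=0$ and at most $s$ scales above $1$, the minimax regret is $\widetilde\Theta(T^{(3s+1)/(3s+2)})$.*

*(ii) With $N=0$ and scales $\{1,\tau\}$, where $\tau\le T$, it is $\widetilde\Theta(\min\{\sqrt{\tau T},\,T\tau^{-1/3}\})$.*

*(iii) With stationary candidates, $N\le T^2$, and scales $\{1,T/(3C_1\log T)\}$, it is $\widetilde\Theta(\min\{T^{2/3},\,T^{4/3}/\sqrt N\})$.*

*Proof.* By (1), every $j$ satisfies $\tau_j\ge\Delta^2T$ or $\tau_{j+1}\le\tau_j\Delta^{-3}$, and $j=s$ must satisfy the former. The first $j$ satisfying it gives $\Delta^2T\le\tau_j\le\Delta^{-3s}$. Hence $\Delta\le T^{-1/(3s+2)}$, with equality when $\tau_j=T^{3j/(3s+2)}$. Theorems 1 and 2 now give (i). Parts (ii) and (iii) follow by evaluating (1) in Theorems 1–4. ∎

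In (ii), regret is not monotone in the speed of change. It peaks at $T^{4/5}$ when regimes last about $T^{3/5}$ rounds. In (iii), the archive does not help until $N\approx T^{4/3}$, and regret $\sqrt T$ requires $N\approx T^{5/3}$.

## 5 Conclusion

For finite dictionaries of contractive switching models, formula (1) gives the worst-case cost of competing with a router that plans its consultations, up to factors polynomial in $M$ and $\log T$. We leave open the sharp rates for continuous parameter families, for Gaussian emissions with a fixed noise floor, and for long archives when no scale is near the horizon. We also do not address the computation of the plans.

## Appendix A: Notation and Reading Guide

Appendix B proves Theorem 1, and Appendix C derives Theorem 3 from it. Both divide costs by $C_*$. Appendix D can be read independently and proves Theorems 2 and 4 from a common construction.

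For matrices indexed by regimes, $\|\cdot\|$ is the largest absolute row sum. Processes and routers are continued beyond round $T$ when convenient.

## Appendix B: Budgeted Restarts: Algorithm and Guarantee

### B.1 A Waiting Time from a Gap in the Spectrum

We first construct a short random wait after which the regime law is almost invariant, whatever the starting regime.

**Lemma 6 (Waiting time).** *Suppose every relaxation time is at most $\tau$ or at least $\tau'$, where $16M^2\tau\le\tau'\le\infty$. For an integer $\kappa\ge1$, let $W=(I+4M\tau(I-\Pi))^{-\kappa}$. Then $W$ is the transition matrix over an independent random number of rounds with mean $w=4M\tau\kappa$, and*
$$\|W(I-\Pi)\|\le\gamma:=8M/\tau'+2^{1-\kappa}.$$

*Proof.* Put $G=I-\Pi$. For $u>0$,
$$(I+uG)^{-1}=\sum_{i\ge0}\frac1{1+u}\Big(\frac u{1+u}\Big)^i\Pi^i .$$
This is a geometric wait of mean $u$, which proves the first claim.

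The matrix-forest theorem states that if $G$ has zero row sums and nonpositive off-diagonal entries, then $\operatorname{adj}(I+uG)=\sum_iK_iu^i$ with every $K_i$ entrywise nonnegative. Write $\det(I+uG)=\sum_id_iu^i$. Since $(I+uG)\mathbf 1=\mathbf 1$, the rows of $K_i$ sum to $d_i\ge0$. Comparing coefficients in the adjugate identity gives
$$GK_i=d_{i+1}I-K_{i+1}.\tag{2}$$
In particular, each $K_i$ is a polynomial in $G$.

Call an eigenvalue $g$ fast if $|g|\ge1/\tau$. Let $r$ be the number of fast eigenvalues, counted with multiplicity, and let $a>0$ be their product. For $4M\tau\le u\le\tau'/(4M)$,
$$\det(I+uG)=au^r\prod_{\rm fast}\Big(1+\frac1{ug}\Big)\prod_{\rm other}(1+ug).$$
Each of the $M$ factors is within $1/(4M)$ of one. When the products are expanded, the terms other than $1$ have total modulus at most $e^{1/4}-1<1/3$. Thus $d_r\ge2a/3$ and $\det(I+uG)\le4au^r/3$, so
$$d_ru^r\ge\tfrac12\det(I+uG).\tag{3}$$

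Taking $u\to\tau'/(4M)$ in (3) gives $d_{r+1}/d_r\le4M/\tau'$. By (2), the stochastic matrix $E=K_r/d_r$ satisfies $\|GE\|\le8M/\tau'$.

Taking $u=4M\tau$ in (3) gives $(I+uG)^{-1}=(E+E')/2$, where $E'$ is stochastic and commutes with $E$ and $G$. In the expansion of $W=2^{-\kappa}(E+E')^\kappa$, every term except $2^{-\kappa}E'^\kappa$ has a factor $E$. Since $\|G\|\le2$, the bound follows. ∎

By telescoping, $\|W(\Pi^t-I)\|\le t\gamma$ and $\|W(W-I)\|\le w\gamma$.

### B.2 Forgetting and Guessing the Continuous State

**Lemma 7 (Continuous states).** *Let $\eta=T^{-4}$. There are $R\le C\sqrt{\log T}$, $b\le C\log T$, and $1\le\Gamma\le CM(\log T)^D$ with the following properties. Here $\nu_z$ denotes the law of the hidden state $b$ rounds after $(z,0)$.*

*(a) At every fixed time, $\Pr(|\mathbf s_t|>R)\le\eta$, under each candidate and from each start $(z,0)$.*

*(b) If $|\mathbf s|\le2R$, the law $b$ rounds after $(z,\mathbf s)$ is within $\eta$ of $\nu_z$ in total variation.*

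*(c) Let $f_\phi(S)=\mathbb E_SX_\phi$, where each $X_\phi\in[0,1]$ depends on the subsequent outcomes and on independent randomness. Then*
$$\int\sup_\phi f_\phi\,d\nu_z\le\Gamma\sup_\phi\int f_\phi\,d\nu_z+2\eta .$$

*Proof.* The sub-Gaussian norm of $|\mathbf s_t|$ is at most $\rho$ times that of $|\mathbf s_{t-1}|$, plus a constant. It is therefore uniformly bounded, which gives (a).

For (b), condition on the regime path. The two laws are Gaussian with a common covariance at least $I/q$, and their means differ by at most $2R\rho^b$.

For (c), take two states with the same regime whose continuous parts are within $(8q\log(1/\eta))^{-1/2}$. Given the next regime, the log-likelihood ratio of the next state is $\mathcal N(v/2,v)$ with $v\le1/(8\log(1/\eta))$. It exceeds $1$ with probability at most $\eta$. Hence $f_\phi(S)\le e\,f_\phi(S')+\eta$ for such pairs.

Partition $\{|\mathbf s|\le R\}$ into at most $CM(\log T)^D$ cells, each with a single regime and at most this diameter. On a cell $\mathcal C$,
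$$\int_{\mathcal C}\sup_\phi f_\phi\,d\nu_z\le\nu_z(\mathcal C)\Big(e\sup_\phi\inf_{\mathcal C}f_\phi+\eta\Big)\le e\sup_\phi\int f_\phi\,d\nu_z+\eta\,\nu_z(\mathcal C).$$
Sum over the cells and apply (a) to the complement. ∎

The functions in (c) are uniformly Lipschitz in $\mathbf s$, so their suprema are measurable.

### B.3 Parameters, Budgets, and Plans

Let $j$ attain the minimum in (1), and set $\tau=2\tau_j$ and $\tau'=\tau_{j+1}/2$. For a large constant $C_0$, put
$$\Lambda=C_0M^3\Gamma\log^3T,\qquad\delta=4\Lambda^{2/3}\Delta,\qquad\varepsilon=\frac{\delta}{4(1+\log T)},\qquad n=\Big\lceil\frac{16M\Gamma\log T}{\varepsilon}\Big\rceil .$$
We will prove the bound $Ck\delta T$, which implies Theorem 1. We may assume $\delta\le1$, and then $\Lambda\le T^{3/4}$.

By (1), $T\ge8\Lambda\tau/\delta^2$ and $\tau'\ge16\Lambda^2\tau/\delta^3$. Split the horizon into periods with lengths $\ell\in[\Lambda\tau/\delta^2,\,4\Lambda\tau/\delta^2]$. A *wait* is the random time of Lemma 6 with $\kappa=\lceil4\log_2T\rceil$. Then $w\le CM\tau\log T$ and $\ell\gamma\le3M\delta/\Lambda$. For large $C_0$, it follows that
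$$\ell\gamma+2\eta\le\varepsilon,\quad196M\ell\gamma\le\delta,\quad40\Gamma\eta\le\varepsilon,\quad w\le\varepsilon\ell,\quad w+Mn(2w+b+1)\le\delta\ell.\tag{4}$$

A *plan* is a router for $\ell$ rounds that starts with no history. Let $c_1,\dots,c_\ell$ be its costs. Its *survival time* $\zeta_\lambda$ is the largest $t\in\{0,\dots,\ell\}$ such that $c_1+\dots+c_u\le\lambda u$ for all $u\le t$. Let $\mathbb E_S$ denote expectation when the hidden state just before the plan's first round is $S$. For $\lambda\in[0,2]$, define
$$F_\lambda(S)=\sup_\phi\mathbb E_S\Big(\lambda-\frac1\ell\sum_ic_i\Big)^+,\qquad U_\lambda(S)=\sup_\phi\mathbb E_S\frac{\zeta_\lambda}\ell ,$$
and put $\bar F_\lambda(z)=\int F_\lambda\,d\nu_z$ and $\bar U_\lambda(z)=\int U_\lambda\,d\nu_z$.

The map $\lambda\mapsto(W\bar F_\lambda)(z)$ is continuous, vanishes at $0$, and is at least $\delta$ at $1+\delta$. Choose the budget $\lambda(z)$ so that
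$$(W\bar F_{\lambda(z)})(z)=\delta.\tag{5}$$
By Lemma 7(c), for each regime $y$ we can choose a plan $\phi_{z,y}$ satisfying
$$\int\mathbb E_S\frac{\zeta_{\lambda(z)}}\ell\,d\nu_y\ge\frac{\bar U_{\lambda(z)}(y)-3\eta}{\Gamma}.\tag{6}$$

### B.4 Staying Within Budget

**Lemma 8 (Survival).** *For every regime $z$, $(W\bar U_{\lambda(z)})(z)\ge\varepsilon$.*

*Proof.* Write $\lambda=\lambda(z)$. We begin with Pliss's argument. Let $X_t=\sum_{i\le t}(\lambda-c_i)$ and $m_t=\min_{t\le u\le\ell}X_u$. Call $t<\ell$ *safe* if $X_t=m_t$. The sequence $m_t$ is nondecreasing. It increases from $t$ to $t+1$ only if $t$ is safe, and then by at most $X_{t+1}-X_t\le2$. Since $m_0\le0$ and $m_\ell=X_\ell$, there are at least $X_\ell^+/2$ safe times.

Given the past at time $t$, the continuation of a plan is again a plan, and $t$ is safe exactly when this continuation survives $\ell-t$ rounds. Markov's inequality gives
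$$F_\lambda(S)\le2\sum_{t=0}^{\ell-1}\frac{\mathbb E_SU_\lambda(S_t)}{\ell-t}.$$
Start from $(y,0)$ and condition on the state at time $t$. Lemma 7(a,b) gives $\mathbb EU_\lambda(S_{t+b})\le(\Pi^t\bar U_\lambda)(y)+2\eta$. Integrate the last display against $\nu_y$, average over $y\sim W(z,\cdot)$, and use (5):
$$\delta\le2(1+\log T)\big\{(W\bar U_\lambda)(z)+\ell\gamma+2\eta\big\}.$$
The claim follows from (4). ∎

Lemma 8 concerns one starting regime, while attempts begin throughout the period. The next lemma shows that the chance of survival persists up to a constant factor.

**Lemma 9 (Persistence).** *Let $f$ take values in $[0,1]$, and put $p=Wf$ and $u=W\min\{p/\varepsilon,1\}$. Let the regime chain $(Z_t)$ start from a law of the form $\mu=\mu_0W$. Then*
$$\Pr\Big(p(Z_0)\ge\varepsilon,\ \min_{0\le t\le\ell}u(Z_t)<\tfrac14\Big)\le196\,\ell\gamma .$$

*Proof.* Let $\psi(x)=\min\{x/\varepsilon,1\}$. By concavity, $u\le\psi(Wp)\le\psi(p)+w\gamma/\varepsilon$. Also $\mu(\psi(p)-u)=\mu_0W(I-W)\psi(p)\le w\gamma$. The nonnegative function $\psi(p)-u+w\gamma/\varepsilon$ thus has $\mu$-mean at most $2w\gamma/\varepsilon\le2\ell\gamma$. By Markov's inequality,
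$$\Pr\big(p(Z_0)\ge\varepsilon,\ u(Z_0)<\tfrac12\big)\le4\ell\gamma .$$

Next, $|\Pi u-u|\le\gamma$. The martingale $u(Z_t)-u(Z_0)-\sum_{i<t}(\Pi u-u)(Z_i)$ has terminal second moment
$$\sum_{i<\ell}\mu\Pi^i\big\{(\Pi-I)(u^2)+u^2-(\Pi u)^2\big\}\le3\ell\gamma .$$
Since $\ell\gamma\le1/8$, a fall of $u$ from at least $1/2$ to below $1/4$ forces this martingale to exceed $1/8$ in absolute value. By Kolmogorov's inequality, this has probability at most $192\ell\gamma$. ∎

### B.5 Proof of Theorem 1

Fix a period, and let $Z$ be the regime at the end of its first wait. We compare all costs in the period with $\ell\lambda(Z)$.

**No router is far below the budget.** Let $\phi$ be a comparator. Consider the $\ell$ rounds that follow the first wait, a further independent wait, and $b$ more rounds. Given the past, $\phi$ acts on this shifted window as a plan. By Lemma 7(a,b) and (5), its expected shortfall below $\ell\lambda(Z)$ on the window is at most $\ell(\delta+4\eta)$. Undoing the shift changes the cost by at most $2w+b$ in expected absolute value. Hence
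$$\mathbb E\big(\ell\lambda(Z)-\text{period cost of }\phi\big)^+\le3\delta\ell.\tag{7}$$

**Algorithm 1 is not far above it.** Let $u_z$ be the function $u$ of Lemma 9 for $f=\bar U_{\lambda(z)}$. Call a hidden state $(z',\mathbf s)$ *good* if $u_Z(z')\ge1/4$ and $|\mathbf s|\le R$. Apply Lemmas 7(a), 8, and 9, with a union bound over the values of $Z$. With probability at least $1-2\delta$, all states from the end of the first wait to the end of the period are good.

Consider an attempt for $z=Z$ that starts from a good state $(z',\mathbf s)$, and let it run past the period if necessary. After its two waits, the regime has law $W^2(z',\cdot)$, and the continuous state has norm at most $2R$ except with probability $\eta$. The guess $y$ equals this regime with probability $1/M$. Moreover, $W^2\bar U_{\lambda(Z)}\ge\varepsilon u_Z$. By (6), Lemma 7(b), and (4),
$$\mathbb E\Big[\frac\zeta\ell\,\Big|\,\text{past}\Big]\ge\frac1M\Big(\frac{\varepsilon/4-3\eta}\Gamma-2\eta\Big)\ge\frac\varepsilon{8M\Gamma}.$$
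Since $e^{-x}\le1-x/2$ on $[0,1]$, we obtain $\mathbb E[e^{-\zeta/\ell}\mid\text{past}]\le e^{-\varepsilon/(16M\Gamma)}$.

If all $n$ attempts for $Z$ end within the period, their survival times sum to at most $\ell$. The probability that this happens with all starts good is at most $e^{1-n\varepsilon/(16M\Gamma)}\le e/T$.

Except with probability $C\delta$, the router therefore uses only budgets at most $\lambda(Z)$ and never reaches Step 3. Each attempt exceeds its budget by at most one. The expected idle time in Steps 1 and 2 is at most $w+Mn(2w+b)$. By (4),
$$\mathbb E[\text{period cost of }\pi]\le\mathbb E[\ell\lambda(Z)]+C\delta\ell.\tag{8}$$

Finally, $\sum_{\rm periods}\ell\lambda(Z)-\min_iJ(\phi_i)$ is at most the sum of the positive parts in (7) over all periods and all $k$ comparators. Together with (8), this gives the bound $Ck\delta T$. ∎

## Appendix C: Historical Evidence

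We prove Theorem 3. For $N<T/\Delta$ it follows from Theorem 1, so assume $N\ge T/\Delta$. Draw the true index $\vartheta$ uniformly. Let $\mathcal D$ be the archive and $X=(\omega_1,\dots,\omega_T)$.

**The archive leaves little relevant uncertainty.** Extend the process to all integer times by stationarity, and put
$$\iota_k=I\big(\vartheta,\omega_{\le-kT};\,X\mid\omega_{-kT+1},\dots,\omega_0\big).$$
By the chain rule, $\iota:=I(\vartheta;X\mid\mathcal D)\le\iota_k$ whenever $kT\le N$. Shifting the $k$th term forward by $kT$ rounds and applying the chain rule again gives
$$\sum_{k\ge0}\iota_k\le I(\vartheta,\omega_{\le0};\omega_{\ge1})\le I(S_0;S_1)\le\log M+\tfrac q2\,\mathbb E|\mathbf s_0|^2\le CM .$$
The third inequality compares the conditional law of $\mathbf s_1$ with $\mathcal N(0,Q_{z_1})$. At least $N/T$ indices satisfy $kT\le N$, so $\iota\le CMT/N$.

**Posterior sampling.** Let $\phi_i$ be optimal for candidate $i$, up to an arbitrarily small error that we suppress. Define
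$$Y(i)=\big(J(\phi_i)-\min_{i'}J(\phi_{i'})\big)/T\in[0,1].$$
Under candidate $\vartheta$, the router $\phi_\vartheta$ is at least as good in expectation as Algorithm 1. Theorem 1 with $k=L$ therefore gives $\mathbb EY(\vartheta)\le CLM^3(\log T)^{D+2}\Delta$.

Draw $\vartheta'$ from the posterior given $\mathcal D$. Let $p$ and $p'$ be the densities of $(\mathcal D,\vartheta,X)$ and $(\mathcal D,\vartheta',X)$, with the routers' random seeds appended. Then $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')=\iota$. The triangle inequality in $L^2$ yields $\sqrt{\mathbb EY(\vartheta')}\le\sqrt{\mathbb EY(\vartheta)}+\sqrt\iota$. Hence
$$\mathbb E\big[J(\phi_{\vartheta'})-J(\phi_\vartheta)\big]\le T\Big(2\sqrt{\iota\,\mathbb EY(\vartheta)}+\iota\Big).$$
Each candidate's regret is nonnegative, so the largest is at most $L$ times this average. Using $L\le M$ and $T/N\le\sqrt{\Delta T/N}$ completes the proof. ∎

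## Appendix D: Lower Bounds

In our construction, a perfect expert changes its name every round and can be tracked only by consulting it. A router that loses track may acquire an expert with a defect at one of the time scales. Frequent restarts avoid slow defects, and long observation exposes fast ones. We space the scales so that, for any duration of observation, some defect is neither avoided nor exposed.

### D.1 A Chain with Prescribed Relaxation Times

Fix $H\le T$. Put $T_1=1$, let $T_{j+1}$ be the smallest scale in $\mathcal T$ that is at least $2T_j$, and stop at the first $T_m\ge\Delta^2H/8$.

If $T_j<\Delta^2H/8$, the largest scale $\tau_i<2T_j$ is below $\Delta^2T$. By (1), $\tau_{i+1}\le\tau_i\Delta^{-3}$. Thus $T_{j+1}$ exists, and
$$2T_j\le T_{j+1}\le2T_j\Delta^{-3},\qquad m\le\bar m .$$

Define $a_m,\dots,a_1$ by $(j+1)a_j+\sum_{i>j}a_i=1/T_j$. Since $\sum_{i>j}a_i\le1/(2T_j)$,
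$$\frac1{2(j+1)T_j}\le a_j\le\frac1{(j+1)T_j}.$$
In particular, the $a_j$ decrease.

The *level* $e_t\in\{0,\dots,m\}$ is the Markov chain with $P(x,x')=a_{\max(x,x')}$ for $x\ne x'$. Its stationary law is uniform. Its diagonal entries are $P(0,0)=a_1$ and $P(x,x)=1-1/T_x+a_x$ for $x\ge1$, all at least $1/4$.

Let $f_j$ equal $1$ below $j$, $-j$ at $j$, and $0$ above $j$. Direct computation gives $(I-P)f_j=f_j/T_j$, so the relaxation times of $P$ are $T_1,\dots,T_m$. Set
$$\delta=\frac\Delta{64m^3},\qquad w_j=\Big\lceil\frac\delta{a_j}\Big\rceil,\qquad H_j=\frac{8T_j}{\Delta^2}.$$
The preceding bounds imply
$$w_1=1,\qquad w_{j+1}\le H_j,\qquad H\le H_m.\tag{9}$$

### D.2 Defects That Are Hard to Detect

For each $j\in\{1,\dots,m\}$, define
$$P_j(x,x')=P(x,x')+\delta\,a_{\max(x,j)}f_j(x').$$
We have $P(x,x')\ge a_{\max(x,j)}$ whenever $x'\le j$. Hence $P_j$ is stochastic, and
$$\sum_{x'}\frac{(P_j(x,x')-P(x,x'))^2}{P(x,x')}\le\delta^2a_j\,j(j+1)\le\frac{m\delta^2}{T_j}.\tag{10}$$

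For $x<j$, let $V_j(x,\cdot)$ put mass $1/(1+\delta)$ on $x$ and mass $\delta/(1+\delta)$ on $j$. For $x\ge j$, let it be the point mass at $x$. Then $V_jP=P_jV_j$. Indeed, in a column $e<j$ both sides equal $P_j(x,e)/(1+\delta)$, and in a column $e>j$ both equal $P(x,e)$. Column $j$ follows from the row sums.

A *role* reads the current level $e$, issues a *report*, and updates itself. There are $(m+1)^2$ roles:

- The *perfect* role reports $e$ and stays perfect.
- The role $(j,\mathrm{wait})$ reports $e$. It becomes $(j,j)$ if $e=j$ and is otherwise unchanged.
- The role $(j,x)$, for $0\le x\le m$, reports $x'$ with probability $P_j(x,x')V_j(x',e)/(V_jP)(x,e)$ and becomes $(j,x')$.

A report never exceeds the level. It can be smaller only for a role $(j,x)$ when $e=j$, and we then say that it *lags*. For a path $\mathbf r$ with a given preceding level, write $P(\mathbf r)$ and $P_j(\mathbf r)$ for the products of its transition probabilities.

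**Lemma 10 (Hidden lags).** *Suppose that after round $v$ the role is $(j,e_v)$. Let $\mathbf r=(r_{v+1},\dots,r_t)$ be a path with $r_t<j$.*

*(a) If $e_v=j$, then $\Pr(\text{reports}=\mathbf r,\ e_t=j)=\frac\delta{1+\delta}P_j(\mathbf r)$.*

*(b) If $e_v<j$, $t-v=w_j$, and $\mathbf r$ stays below $j$, then $\Pr(\text{reports}=\mathbf r,\ e_t=j)\ge\frac\delta5P(\mathbf r)$.*

*Proof.* For (a), the identity $V_jP=P_jV_j$ and induction on $t$ give $\Pr(\text{reports}=\mathbf r,\ e_t=e)=P_j(\mathbf r)V_j(r_t,e)$ for every path.

For (b), let $x,x'<j$. At level $j$, the role $(j,x)$ reports $x'$ with probability at least $P(x,x')\,\delta/(a_j+\delta P(j,j))$. Consider the level path that follows $\mathbf r$ but spends its last $i$ rounds at $j$. Since $1/4\le P(j,j)\le1$, it contributes at least $P(\mathbf r)\,a_j(1+4a_j/\delta)^{-i}$. Summing over $1\le i\le w_j$ gives
$$P(\mathbf r)\,\frac\delta4\Big\{1-(1+4a_j/\delta)^{-w_j}\Big\}\ge\frac\delta5P(\mathbf r),$$
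because $(1+4a_j/\delta)^{w_j}\ge5$. ∎

### D.3 Experts That Change Names

Choose a prime $n\in[2(m+1)^2,4(m+1)^2]$. Assign a role to each label in $\mathbb F_n$ so that every role has at least two labels, and designate one label for each role.

There are $n$ *ordinary experts*, indexed by $\mathbb F_n$ and always available. At round $t$, expert $k$ has label $\sigma_t(k)$, where the $\sigma_t$ are independent uniform affine bijections of $\mathbb F_n$. The expert produces the report $r$ of its role. It also produces a *pointer* $k'\in\{0,\dots,n-1\}$, the image under $\sigma_{t+1}^{-1}$ of the designated label of its updated role. Its cost is
$$\frac14+\frac{m-r}{4m}+\frac{k'}{4mn},$$
which determines both $r$ and $k'$.

The target $y_t$ is a fresh random sign, and each expert forecasts $y_t$ plus the square root of its cost. Any internal forecast then has expected cost at least $1$.

The regime is $(e_t,\sigma_t,\sigma_{t+1})$, which takes $O(m^9)$ values. The chain $(\sigma_t,\sigma_{t+1})$ has only the eigenvalues $0$ and $1$, so the model has scales $\mathcal T$.

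Two properties follow from the fact that affine bijections act transitively on ordered pairs of distinct points.

1. Following pointers follows a single evolving role. The pointers seen are independent and uniform, and independent of the levels and reports.
2. If the router consults an ordinary expert other than the one just pointed to, its label is uniform among the other $n-1$ labels. If the router has no pointer, the label is uniform. Either way, every role has conditional probability at least $1/n$.

Let $c_t^\circ=\frac14+\frac{m-e_t}{4m}+\frac{n-1}{8mn}\le\frac58$ be the perfect role's cost averaged over its pointer. A router's *excess* at round $t$ is its cost minus $c^\circ_t$.

### D.4 The Cost of Losing Track

**Lemma 11 (Losing track).** *Suppose that any ordinary expert consulted at round $1$ has each role with conditional probability at least $1/(2n)$, independently of the levels. Suppose every other action has conditional expected excess at least $\delta$ and reveals nothing about the labels or future levels. If $t\le H$ and $\Pr(e_{t-1}=0)\ge1/(4m)$, then the expected excess at round $t$ is at least $c\Delta/m^7$.*

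*Proof.* Let $\mathcal G$ be the event that $e_{t-1}=e_t=0$ and, for every $j$,

- (G1) $e_u<j$ for all $u\ge0$ in $[t-w_j,t]$;
- (G2) $\prod_{i=u+1}^t(P_j/P)(e_{i-1},e_i)\ge1/3$ for all $u\ge0$ in $[t-H_j,t]$.

**The event $\mathcal G$ is likely enough.** First, $\Pr(e_{t-1}=e_t=0)\ge1/(16m)$. On this event, failure of (G1) requires a jump from $\{\ge j\}$ to $\{<j\}$ in one of $w_j-1$ steps. This has probability at most $(w_j-1)ja_j\le j\delta\le1/(64m^2)$.

For (G2), start the likelihood-ratio martingale at the beginning of the window. By (10), its variance at time $t$ is at most $\exp(8m\delta^2/\Delta^2)-1\le1/(256m^5)$. By Kolmogorov's inequality, it stays in $[1/2,3/2]$ except with probability $1/(64m^5)$, and this implies (G2). Summing over $j$ gives $\Pr(\mathcal G)\ge1/(32m)$.

If an ordinary expert is consulted at round $t$, let $[t_0,t]$ be the maximal run of ordinary consultations, within rounds $1,\dots,t$, that are linked by following pointers. Let $\mathcal L$ be the event that an ordinary expert is consulted at round $t$ and lags. We split the runs into two kinds.

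**Runs without a lag.** Fix $t_0$. Condition on the router's random seed and on all levels, observations, and consulted roles before $t_0$. These determine whether a run starts at $t_0$. Given the report path $\mathbf r$ of the new role, let $\chi(\mathbf r)$ be the probability that the router follows its pointers through round $t$. By Property 1, this does not otherwise depend on the role or the levels.

Let $j$ be the largest index with $w_j\le t-t_0+1$. By (9), $t-t_0+1\le H_j$. The conditional probability that the run reaches $t$ without a lag and that $\mathcal G$ holds is at most $\sum_{\mathbf r}P(\mathbf r)\chi(\mathbf r)$. Here the sum ranges over paths that, preceded by $e_{t_0-1}$, satisfy (G1) and (G2) for this $j$ on $[t_0-1,t]$. We claim that each such path satisfies
$$\Pr(\text{reports}=\mathbf r,\ e_t=j)\ge\frac1{2n}\cdot\frac\delta5\,P(\mathbf r).$$

If $\mathbf r$ visits $j$, use the starting role $(j,\mathrm{wait})$. Let the levels follow $\mathbf r$ up to its first visit to $j$, and apply Lemma 10(a) and (G2) to the remainder.

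If $\mathbf r$ avoids $j$, use the starting role $(j,e_{t_0-1})$. Let the levels follow $\mathbf r$ up to round $t-w_j\ge t_0-1$, and apply Lemma 10(b) and (G1) to the remainder. This proves the claim.

Since $r_t<j$, the event in the claim produces a lag at round $t$. Multiply by $\chi(\mathbf r)$, sum over $\mathbf r$, take expectations, and sum over $t_0$. Runs without a lag contribute at most $(10n/\delta)\Pr(\mathcal L)$ to $\Pr(\mathcal G)$.

**Runs with a lag.** Suppose the run lagged at a round $u$ with $e_u=i$. On $\mathcal G$, we have $u<v:=t-w_i$. The role after round $v$ is then $(i,e_v)$ with $e_v<i$, and the levels stay below $i$ through round $t$.

Condition on the past through round $v$, and define $\chi$ as before. The probability that the run continues to $t$ with all levels below $i$ is $\sum_{\mathbf r}P(\mathbf r)\chi(\mathbf r)$, summed over paths below $i$. By Lemma 10(b), this is at most $5/\delta$ times the conditional probability of $\mathcal L\cap\{e_t=i\}$. Summing over $i$, runs with a lag contribute at most $(5/\delta)\Pr(\mathcal L)$.

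**Combining the cases.** Let $\mathcal O$ be the event that no ordinary expert is consulted at round $t$. We have shown that
$$\frac1{32m}\le\Pr(\mathcal O)+\frac{15n}\delta\Pr(\mathcal L).$$
The expected excess is at least $\delta\Pr(\mathcal O)+\Pr(\mathcal L)/(4m)\ge\delta/(1920m^2n)\ge c\Delta/m^7$. ∎

### D.5 Proof of Theorem 2

Take $H=T$ and start the levels from the uniform law. Under candidate $\vartheta\in\{1,2\}$, condition $\sigma_1$ to give expert $\vartheta$ the designated perfect label. The oracle consults expert $\vartheta$ and follows the pointers, so its expected excess is zero.

Now draw $\vartheta$ uniformly. Any expert consulted at round $1$ differs from $\vartheta$ with probability at least $1/2$, so it has each role with probability at least $1/(2n)$. Lemma 11 applies at every $t\le T$. The average regret is therefore at least $cT\Delta/m^7$. ∎

### D.6 Proof of Theorem 4

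An archive may reveal the perfect expert, so we now announce it publicly. The uncertain decision becomes whether to give it up in order to check another expert that is occasionally much better.

**Seasons.** Take $H=4\tau$. If $m>1$, then $2T_{m-1}<\tau$, so in all cases $T_m\le\tau$.

Each round ends a *season* independently with probability $1/\tau$. In such a round, pointers are replaced by fresh uniform values. The target is also multiplied by a number in $(1,2]$ that encodes the current level and the expert holding the designated perfect label in the next round.

Each season has an independent hidden bit with law $\operatorname{Bernoulli}(p)$. An additional expert $\star$ costs $c_t^\circ+\delta$ if the bit is $0$, and $c_t^\circ-1/4$ if it is $1$.

Add the bit and the end-of-season flag to the regime, and start from the stationary law. The new nonzero eigenvalues of the regime matrix are $1-1/\tau$ and $(1-1/\tau)(1-1/T_j)$. Their relaxation times are $\tau$ and numbers in $[T_j/2,T_j]$, so the scales remain $\mathcal T$. The two candidates will differ only in $p$.

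**One season.** Consider a season that is not cut off by the horizon, with announced preceding level $e$. For a strategy $\phi$ within this season, let $l_e(\phi)$ be its expected total excess when the bit is $0$. Let $g_e(\phi)$ be minus its expected total excess when the bit is $1$. Its expected gain is $p\,g_e-(1-p)\,l_e$.

Say that $\phi$ *departs* when it first fails to consult the announced expert or to follow its pointers. Suppose it departs in the first round. Every entry of $P$ is at least $1/((m+1)T_m)$, so
$$P^u(e,0)\ge\frac{1-(1-1/T_m)^u}{m+1}\ge\frac1{4m}\qquad\text{for }u\ge\tau .$$
Lemma 11 thus applies to each round in $[\tau+1,4\tau]$, given that the season reaches it. The season reaches each such round with probability at least $4^{-4}$. No round has negative expected excess when the bit is $0$. Hence
$$l_e(\phi)\ge\alpha\tau\quad\text{with }\alpha=c\Delta/m^7,\qquad g_e(\phi)\le\tau/4 .$$

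Let $o$ be the infimum of $l_e/g_e$ over all $e$ and all strategies that depart at once and have $g_e>0$. Always consulting $\star$ has $l_e=\delta\tau$ and $g_e=\tau/4$, so $4\alpha\le o\le4\delta$. Moreover, *every* strategy satisfies
$$o\,g_e(\phi)\le l_e(\phi).\tag{11}$$
Indeed, before departure the expected excess is zero and the observations do not depend on the bit. At departure, the remaining season is again geometric, and the continuation is a strategy that departs at once.

**Two candidates.** For a small absolute constant $c_2\le1/2$, put
$$\xi=c_2\min\big\{o,\sqrt{o\tau/(N+T)}\big\},\qquad\frac{p_\pm}{1-p_\pm}=o\pm\xi .$$
Choose a level $e^*$ and a strategy that departs at once, with values $g^*>0$ and $l^*$ satisfying $l^*/g^*\le o+\xi/2$. Then $g^*\ge\alpha\tau/(8\delta)\ge c\tau/m^4$.

From $e^*$, the optimal gain is at least $(1-p_+)\xi g^*/2$ under $p_+$, and at least $0$ under $p_-$. Let $R_\pm(\phi)\ge0$ be the shortfalls of a strategy from these two optimal gains. By (11),
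$$\frac{R_+(\phi)}{1-p_+}+\frac{R_-(\phi)}{1-p_-}\ge\frac{\xi g^*}2-2\big(o\,g_{e^*}(\phi)-l_{e^*}(\phi)\big)\ge\frac{\xi g^*}2 .$$
Since $p_\pm\le1/2$,
$$R_+(\phi)+R_-(\phi)\ge c\,\xi\tau/m^4.\tag{12}$$

For a season announced at a round $t\le T/2$, truncation at $T$ changes any gain by at most $64\tau e^{-T/(2\tau)}\le64\tau(N+T)^{-C_1/2}$. We have $\xi\ge c\,m^{-7}(N+T)^{-1}$ and $m\le T$. For large $C_1$, (12) therefore holds for truncated seasons as well, with a smaller $c$.

**Summing over seasons.** The oracle may copy the router until the first announcement in deployment and then optimize each season separately. The regret under either candidate is thus at least the expected sum of the nonnegative shortfalls of the announced seasons.

Fix $1\le t\le T/2$. Under both candidates, a season is announced at round $t$ with level $e^*$ with probability $1/(\tau(m+1))$. Given this event, the histories through round $t$, including the archive, depend on $p$ only through the earlier hidden bits. Their expected number is at most $2(N+T)/\tau$, and each contributes a divergence of $O(\xi^2/o)$. For small $c_2$, Pinsker's inequality puts the two conditional laws within total variation $1/2$.

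Given the history, the router's behavior in the new season is a strategy to which (12) applies. The two regrets therefore sum to at least
$$\frac{\lfloor T/2\rfloor}{\tau(m+1)}\cdot\frac12\cdot\frac{c\,\xi\tau}{m^4}\ \ge\ \frac{c\,T}{m^{12}}\min\Big\{\Delta,\sqrt{\frac{\Delta\tau}{N+T}}\Big\}.$$
Since $m\le\bar m$, this proves Theorem 4. ∎
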